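# Robust PCA without Joint Incoherence for Rectangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA asks for a rank-$r$ matrix $L\in\mathbb R^{n_1\times n_2}$ given $M=L+S$, where $S$ holds outliers. Let $n_1\ge n_2$ and let $\mu$ be the standard incoherence of $L$. At a constant outlier rate, the guarantees for PCP and modified-PCP rely on an additional joint incoherence condition, without which they stop at $\mu r\approx\sqrt{n_2}$. We show that polynomial-time recovery extends further. Suppose that the entries of $S$ are i.i.d., symmetric and zero with constant probability, with an otherwise unknown distribution. We give a polynomial-time algorithm that recovers $L$ to any polynomial number of bits whenever $\mu r\le\min\{n_2,\sqrt{n_1}\}/\operatorname{polylog}(n_1)$. For polynomially related dimensions, no polynomial-time algorithm for this class of outliers can improve the bound beyond logarithmic factors, unless the bipartite planted clique conjecture fails. The algorithm also accepts partial subspace knowledge, which gives a corollary for online robust PCA. Finally, we allow adversarial outlier values on a random fifth of the entries. For fixed $\varepsilon\in(0,1)$, a semidefinite program of polynomial size then recovers $L$ exactly up to $\mu r=n_2^{1-\varepsilon}$, provided that $n_2$ is large and $n_2^{4/\varepsilon}\le n_1\le\exp(n_2^{\varepsilon/2})$.

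## I. Introduction

Robust PCA is the task of separating a low-rank matrix $L$ from a matrix of outliers $S$ when only $M=L+S$ is observed. The standard method is principal component pursuit (PCP) [2], [3]:
$$\min\ \|\tilde L\|_*+\lambda\|\tilde S\|_1\quad\text{subject to}\quad \tilde L+\tilde S=M. \tag{1}$$

Let $L=U\Sigma V^*$ be a reduced SVD of rank $r$, and let $n_{(1)}$ and $n_{(2)}$ be the larger and smaller dimension of $L$. The *standard incoherence* of $L$ is the least $\mu$ such that
$$\max_i\|U^*e_i\|^2\le \mu r/n_1,\qquad \max_j\|V^*e_j\|^2\le \mu r/n_2 .$$
To correct a constant fraction of randomly placed outliers, the guarantee of [2] also asks for *joint incoherence*, namely $\|UV^*\|_\infty\le c/(\sqrt{n_{(1)}}\log n_{(1)})$. Standard incoherence only gives $\|UV^*\|_\infty\le\mu r/\sqrt{n_1n_2}$, with equality for a block diagonal matrix of equal all-ones blocks. For such matrices the guarantee ends at rank about $\sqrt{n_{(2)}}$.

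Zhan and Vaswani [1] identified joint incoherence as the most demanding assumption of PCP. They introduced modified-PCP, which uses partial knowledge of the column space and imposes the condition only on the unknown part. Their main motivation was time series, where one wants to process a few long data vectors at a time, so that $n_2\ll n_1$. Chen [4] showed that, for square matrices, dropping the condition entirely would solve planted clique. Neither work determines what is possible without it for the rectangular matrices of [1].

*Contribution:* We prove three results.

1. For i.i.d. symmetric outliers that vanish with constant probability, recovery takes polynomial time as soon as
$$\mu r\le \min\{n_{(2)},\sqrt{n_{(1)}}\}/\operatorname{polylog}(n_{(1)})$$
(Theorem 3.2, Corollary 3.3). In particular, if $n_{(1)}\ge n_{(2)}^2$, the rank may be within a polylogarithmic factor of full. The outlier distribution and the rank need not be known, and the condition number is unrestricted.
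2. For one such outlier distribution and polynomially related dimensions, this bound is optimal up to logarithms under the bipartite planted clique conjecture (Theorem 3.4).
3. For adversarial values on a random fifth of the entries, a semidefinite program reaches $\mu r=n_{(2)}^{1-\varepsilon}$ when $n_{(2)}$ is large and $n_{(2)}^{4/\varepsilon}\le n_{(1)}\le\exp(n_{(2)}^{\varepsilon/2})$ (Theorem 3.5).

The main new tool is an estimator for an *arbitrary* matrix observed under i.i.d. symmetric outliers. Its error in the Schatten-4 norm is controlled by the row and column lengths of that matrix (Lemmas 5.1 and 5.2).

**Notation.** We write $n=n_{(1)}$. The transpose is $A^*$, the entrywise product is $A\circ B$, and the entrywise absolute value is $|A|$. Rows and columns are $A_{i:}$ and $A_{:j}$. The operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, while $\|A\|_4=\|A^*A\|_F^{1/2}$ is the Schatten-4 norm. A basis matrix is one with orthonormal columns.

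## II. Problem definition and proposed solution

### A. Problem Definition

We observe $M=L+S\in\mathbb R^{n_1\times n_2}$, where $L$ is deterministic. As in [1], we may also be given a deterministic basis matrix $G$ with $n_1$ rows. Define the reduced SVD
$$L_{\rm new}:=(I-GG^*)L=U_{\rm new}\Sigma_{\rm new}V_{\rm new}^* .$$
Ordinary robust PCA is the case of empty $G$.

Given a bound $\Delta\ge\|L\|_\infty$ and an integer $b\ge1$, we want $\hat L$ with $\|\hat L-L\|_\infty\le2^{-b}\Delta$. If $L$ is an integer matrix, taking $\Delta\ge1$ and $b=\lceil\log_2\Delta\rceil+2$ and rounding gives $L$ and $S$ exactly.

### B. Proposed Solution

The algorithm improves an estimate $X$ of $L$ in rounds. The error is measured by a norm $N$, defined in (6), that depends only on row and column lengths. A round has three steps.

1. Pass $M-X$ through saturating functions at dyadic scales. This writes $L-X$, up to a small remainder, as a sum of pieces that are sparse relative to their noise levels.
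2. Estimate each piece in the Schatten-4 norm, using a thresholded Gram matrix.
3. Use these estimates to learn linear relations among the rows and among the columns of $L$. Then predict a part of $L$ whose data has not yet been read.

Steps 1 and 2 lose a polylogarithmic factor. Incoherence gains a larger factor in step 3, so the error contracts. Section V and the Appendix specify each step.

Running times are in the real-number model. We describe the convex programs of this algorithm as being solved exactly. Accuracy $n^{-O(1)}$ relative to the current error level suffices and changes only constants.

## III. Correctness Result

### A. Assumptions

For an absolute constant $C$ and a number $\alpha\in(0,1]$, let
$$\nu=\Big(\frac{\alpha}{C\log(2nb)}\Big)^{C}. \tag{2}$$

**Assumption 3.1.**

(a) The entries of $S$ are i.i.d., symmetric about zero, and $\mathbb P(S_{ij}=0)\ge\alpha$.

(b) We have $\min\{\sqrt{n_1},n_2\}\ge1/\nu$ and
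$$\max_i\|[G\ U_{\rm new}]^*e_i\|^2\le \nu/\sqrt{n_1}, \tag{3}$$
$$\max_j\|V_{\rm new}^*e_j\|^2\le\nu. \tag{4}$$

The size condition in (b) follows from (3) and (4) unless $L_{\rm new}=0$. Part (a) involves no moment condition, and it allows most entries to be outliers.

### B. Main Result

**Theorem 3.2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Under Assumption 3.1, given $M,G,\alpha,\Delta,b$, the algorithm runs in time polynomial in $n$ and $b$. With probability at least $1-n^{-10}$, it returns $\hat L$ with $\|\hat L-L\|_\infty\le2^{-b}\Delta$.*

The proof is in Section V. Taking $G$ empty, and transposing so that $n_1\ge n_2$, gives the following.

**Corollary 3.3.** *Under Assumption 3.1(a), the same conclusion holds without subspace knowledge for every $L\neq0$ with $\mu r\le\nu\min\{n_{(2)},\sqrt{n_{(1)}}\}$.*

For the converse we use the *bipartite planted clique conjecture* [11, Conjecture 2.3]. Let $n_1,n_2$ be polynomially related, $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. The conjecture states that no polynomial-time test distinguishes a random $n_1\times n_2$ bipartite graph of density $1/2$ from one with a complete $k_1\times k_2$ subgraph planted at random.

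**Theorem 3.4.** *Let the entries of $S$ be i.i.d. with $\mathbb P(S_{ij}=z)=2^{-|z|}/3$ for $z\in\mathbb Z$. Consider the matrices $L=\mathbf 1_I\mathbf 1_J^*$.*

*(a) Let $n_1,n_2,k_1,k_2$ be as in the conjecture, with $k_1,k_2\ge3\log_2n$. If the conjecture holds, no polynomial-time algorithm recovers each such $L$ with $|I|=k_1$ and $|J|=k_2$ with probability $1-o(1)$.*

*(b) Fix $J$ with $1\le|J|\le\frac12\log_2n_1$. For large $n_1$, no algorithm recovers each such $L$ with $|I|\ge n_1/3$ with probability at least $1/2$.*

The proof is in Appendix D. For these matrices and empty $G$, the left sides of (3) and (4) are $1/|I|$ and $1/|J|$. So neither condition can be relaxed by more than a polylogarithmic factor. In terms of $\mu r$, part (a) gives hard instances just above $\sqrt{n_{(1)}}$, and part (b) gives impossible instances at order $n_{(2)}/\log n$. These match the two terms in Corollary 3.3.

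The last theorem makes no assumption on the outlier values.

**Theorem 3.5.** *Fix $\varepsilon\in(0,1)$. Let $n_2$ be large enough in terms of $\varepsilon$, let $n_2^{4/\varepsilon}\le n_1\le\exp(n_2^{\varepsilon/2})$, and let $\mu r\le n_2^{1-\varepsilon}$. Let $\Omega$ contain each position independently with probability $1/5$. With probability at least $1-n^{-10}$, the following holds simultaneously for all $S$ that vanish outside $\Omega$. The semidefinite program of Section VI, which depends only on $M$ and $\varepsilon$ and has size $n^{O(1/\varepsilon)}$, is feasible, and every feasible point returns exactly $L$.*

### C. Discussion w.r.t. PCP and modified-PCP

The barrier at $\sqrt{n_{(2)}}$ is a property of PCP itself, and tuning $\lambda$ does not remove it.

**Proposition 3.6.** *Let $n_1\ge n_2$. Let $L$ be block diagonal with $r$ all-ones blocks of size $(n_1/r)\times(n_2/r)$, so that $\mu=1$. Let $S$ have at least $\rho n_1n_2$ nonzero entries. If $(L,S)$ solves (1) for some $\lambda>0$, then $r\le\sqrt{n_2/\rho}$.*

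*Proof.* Optimality gives $Y\in\partial\|L\|_*\cap\lambda\,\partial\|S\|_1$. Since $\|Y\|\le1$, we have $\lambda^2\rho n_1n_2\le\|Y\|_F^2\le n_2$. Since $\|Y\|_\infty\le\lambda$, we have $\sqrt{n_1n_2}=\|L\|_*=\langle Y,L\rangle\le\lambda n_1n_2/r$. Combine the two bounds. ∎

For $n_1\ge n_2$, the theorem of [1] bounds the left side of (3) by $cn_2/(n_1\log^2n)$ and the left side of (4) by $c/\log^2n$. It also requires joint incoherence of $U_{\rm new}V_{\rm new}^*$.

Suppose that $n_2\le\sqrt{n_1}$, which is the shape of the face and lake test matrices in [1]. Up to logarithms, Theorem 3.2 then weakens the first condition, keeps the second and removes the third. For $n_2>\sqrt{n_1}$, neither set of conditions contains the other.

The results of [1], [2] allow any fixed outlier signs and any magnitudes, which Assumption 3.1(a) does not. Theorem 3.5 allows these, and even values chosen after seeing $\Omega$, at the price of a longer matrix.

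*Discussion w.r.t. other work.* The guarantees in [3], [5], [6] avoid joint incoherence, but in the worst case they tolerate only a fraction $O(1/(\mu r))$ of outliers per row and column. Dense outliers with random signs are treated in [7], under joint incoherence. For independent symmetric outliers, [8] obtains Frobenius error $O(\sqrt{rn}\,\|L\|_\infty/\alpha)$ for square matrices. The recent local analysis in [9] assumes $\mu r^2=O(n_{(2)}/\log^2 n)$. Deleting the diagonal of a Gram matrix is known to help with unbalanced matrices under dense noise [10].

Several of our ingredients are borrowed:

- covariance thresholding [12], [13] and the Dantzig selector [14];
- prediction of a block from a strip of rows and a strip of columns [15];
- control of row and column lengths during refinement [4], [16];
- randomly shifted rounding, which permits reuse of randomness [17];
- the conversion of identifiability proofs into semidefinite programs [18], [19].

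Theorem 3.4 adapts the lower bounds of [4], with an entrywise change of distribution of the kind used in [20].

## IV. Online robust PCA

Suppose that batches $M_t=L_t+S_t\in\mathbb R^{n_1\times n_2}$ arrive for $t=1,\dots,T$. Let $G_0$ be a known, possibly empty, basis matrix. Let $G_t$ be a basis matrix for the range of $[G_0\ L_1\cdots L_t]$.

**Corollary 4.1.** *Let the $L_t$ be integer matrices with entries bounded by $\Delta\ge1$, and let $b=\lceil\log_2\Delta\rceil+2$. Suppose that each $(L_t,S_t,G_{t-1})$ satisfies Assumption 3.1. Then, with probability at least $1-Tn^{-10}$, every batch is recovered exactly on arrival, in polynomial time.*

*Proof.* With this probability, Theorem 3.2 succeeds for all $t$ when run with the deterministic subspaces $\operatorname{range}(G_{t-1})$. By induction, these are the subspaces computed from the earlier outputs. ∎

*Discussion w.r.t. modified-PCP.* If a batch adds $c$ directions and its $V_{\rm new}$ has incoherence $\mu$, then (4) holds for batch length $n_2\ge\mu c/\nu$. This does not depend on the accumulated rank, as long as (3) holds. The corresponding corollary in [1] needs $n_2$ to be at least of order $\operatorname{rank}(G)\log^2n$.

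## V. Proof of Theorem 3.2: main lemmas

### A. Proof Architecture

Section V-D states three estimation lemmas that do not involve rank. They are proved in the Appendix. Section V-E combines them with incoherence to obtain one round of the algorithm. Section V-F chains the rounds so that each one reads outliers that are independent of its starting estimate.

Throughout, set
$$K=\lceil20\log_2(nb)\rceil,\qquad m=2K+1,\qquad\gamma=2m .$$
We write $x\lesssim y$ if $x\le(c\log(2nb)/\alpha)^c\,y$ for an absolute constant $c$ that does not depend on the constant $C$ in (2). We choose $C$ last.

Each use of a concentration inequality is given failure probability $(nb)^{-20}$, and "w.h.p." means outside these failure events. They are counted in Section V-F.

### B. Basic Facts

*Hoeffding's inequality.* If the $\xi_i$ are independent and $|\xi_i|\le a_i$, then with probability at least $1-\delta$,
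$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le\Big(2\log(2/\delta)\sum_ia_i^2\Big)^{1/2}.$$

*Matrix Chernoff inequality* [21]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean is $pI$. Its least eigenvalue is below $p/2$ with probability at most $de^{-p/(8R)}$. For $0<t\le1$, its largest eigenvalue exceeds $(1+t)p$ with probability at most $de^{-t^2p/(3R)}$.

We also use Hölder's inequality for Schatten norms, for example $\|A^*B\|_F\le\|A\|_4\|B\|_4$.

### C. Definitions

Let
$$\|A\|_{\rm row}=\Big(\sum_i\|A_{i:}\|^4\Big)^{1/4},\qquad [A]_{\rm row}=\Big(\sum_i\|A_{i:}\|_1^2\Big)^{1/2}. \tag{5}$$
Define $\|A\|_{\rm col}$ and $[A]_{\rm col}$ in the same way from the columns. Put
$$N(A)=\max\{n_1^{1/8}\|A\|_{\rm row},\|A\|_{\rm col}\},\qquad N_1(A)=\max\{n_1^{1/4}[A]_{\rm row},[A]_{\rm col}\}. \tag{6}$$
Here $n_1$ always denotes the number of rows of $M$, even when $A$ is a submatrix. Both $N$ and $N_1$ are norms. They are monotone in $|A|$ and do not increase on passing to submatrices. Also $N_1(A\circ A)=N(A)^2$ and $\|A\|_\infty\le N(A)\le n\|A\|_\infty$.

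Incoherence enters through the inequality
$$\|AD\|_{\rm row}^4\le\max_i\|A_{i:}\|^2\cdot\|A\|^2\,\|D\|_4^4 . \tag{7}$$
To see this, let $a_i=A^*e_i$. Then $\|D^*a_i\|^4\le\|a_i\|^2\|DD^*a_i\|^2$, and $\sum_i\|DD^*a_i\|^2\le\|A\|^2\|DD^*\|_F^2$.

### D. Three Lemmas

All the constructions below take polynomial time.

**Lemma 5.1 (sparse pieces).** *Let $H$ be a fixed matrix on $(I_0\sqcup I)\times J$ with $N(H)\le\Theta$ and $|I_0||J|\ge n_1n_2/\gamma^2$. From $H+S$ and $\Theta$ one can compute $O(\log n)$ numbers $\tau_k$ and matrices $Y_k$ on $I\times J$, with $\|Y_k\|_\infty\le2\tau_k/\alpha$, that have the following properties.*

*Conditionally on the outliers in $I_0\times J$, each entry of $Y_k$ is a fixed function of the same entry of $H+S$. Let $Z_k$ be the conditional mean of $Y_k$, and let $R=H-\sum_kZ_k$ on $I\times J$. Then w.h.p.*
$$N_1(Z_k)\lesssim\Theta^2/\tau_k,\qquad\|R\|_4\lesssim\Theta,\qquad N(R)\lesssim\nu^{1/4}\Theta .$$

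**Lemma 5.2 (Schatten-4 estimation).** *Let $Y$ have at most $n_1$ rows, at most $n_2$ columns, and independent entries in $[-\tau,\tau]$. Suppose that $Z=\mathbb EY$ satisfies $N_1(Z)\le\beta$. From $Y,\tau,\beta$ one can compute $\hat Z$ such that w.h.p. $\|\hat Z-Z\|_4\lesssim\sqrt{\tau\beta}$.*

**Lemma 5.3 (estimation along known directions).** *Let $Y$ have dimensions at most $n$, independent entries in $[-\tau,\tau]$, and mean $Z$. Let $B$ be a fixed matrix with $\|B\|\le\gamma$ whose rows have length at most $\gamma\sqrt\nu$. One can compute $\tilde Z$ such that w.h.p.*
$$\|(\tilde Z-Z)B\|_{\rm row}^2\lesssim\sqrt\nu\,\tau\,[Z]_{\rm row}.$$

### E. One Round

Let $\Phi=[G\ U_{\rm new}]$. Call a set $I$ of rows *good* if $|I|\ge n_1/\gamma$ and $\Phi_I^*\Phi_I\succeq\gamma^{-1}\mathrm{Id}$, where $\Phi_I$ consists of the rows of $\Phi$ indexed by $I$. Define good sets of columns in the same way, using $n_2$ and $V_{\rm new}$.

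**Lemma 5.4.** *Consider a rectangle $(I_0\sqcup I_1\sqcup I_2)\times(J_1\sqcup J_2)$ with $I_0,I_1,J_1$ good. Let $X$ be a fixed matrix on it with $N(L-X)\le\Theta$. Reading $M$ only on this rectangle, and not on $I_2\times J_2$, one can compute $X'$ on $I_2\times J_2$ such that w.h.p. $N(L-X')\lesssim\nu^{1/4}\Theta$.*

*Proof.* Write $L_{st}$ for the block of $L$ on $I_s\times J_t$. Write $\Phi_s,G_s$ for the rows indexed by $I_s$, and $V_t$ for the rows of $V_{\rm new}$ indexed by $J_t$.

*Step 1: Schatten-4 estimates.* Apply Lemma 5.1 to $H=L-X$ and condition on the outliers in the rows $I_0$. Apply Lemma 5.2 to each $Y_k$, separately on the blocks $11$, $12$ and $21$. Summing over $k$ and adding $X$ gives
$$\|\hat L_{st}-L_{st}\|_4\lesssim\Theta,\qquad st\in\{11,12,21\}. \tag{8}$$
Given the conditioning, $\hat L_{st}$ depends only on the outliers in its own block and on internal randomness.

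*Step 2: linear relations.* Let
$$A=\Phi_2(\Phi_1^*\Phi_1)^{-1}\Phi_1^*,\qquad B=V_1(V_1^*V_1)^{-1}V_2^* .$$
Goodness, (3) and (4) give the following bounds. Both matrices have operator norm at most $\gamma$. The rows and columns of $A$ have length at most $\gamma\sqrt\nu\,n_1^{-1/4}$. Those of $B$ have length at most $\gamma\sqrt\nu$.

We have $A\Phi_1=\Phi_2$, $V_1^*B=V_2^*$ and $L=GG^*L+L_{\rm new}$. Hence there is a matrix $F$ such that, for $s,t\in\{1,2\}$,
$$AG_1=G_2,\qquad AL_{1t}=L_{2t},\qquad L_{s2}=L_{s1}B+G_sF. \tag{9}$$

Solve two convex programs.

- Choose $(\hat B,\hat F)$ to minimize $\|\hat L_{12}-\hat L_{11}\hat B-G_1\hat F\|_4$, subject to $\|\hat B\|\le\gamma$ and all rows of $\hat B$ having length at most $\gamma\sqrt\nu$.
- Choose $\hat A$ to minimize $\|\hat L_{21}-\hat A\hat L_{11}\|_4$, subject to $\hat AG_1=G_2$, $\|\hat A\|\le\gamma$ and all columns of $\hat A$ having length at most $\gamma\sqrt\nu$.

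Set
$$D=L_{12}-L_{11}\hat B-G_1\hat F,\qquad D'=L_{21}-\hat AL_{11}.$$
Since $(B,F)$ and $A$ are feasible, (8) gives $\|D\|_4,\|D'\|_4\lesssim\Theta$. By (9),
$$L_{22}-L_{21}\hat B-G_2\hat F=AD,\qquad L_{22}-\hat AL_{12}=D'B.$$
Applying (7) and its transpose, we obtain
$$n_1^{1/8}\|AD\|_{\rm row}\lesssim\nu^{1/4}\Theta,\qquad\|D'B\|_{\rm col}\lesssim\nu^{1/4}\Theta. \tag{10}$$

*Step 3: two predictions.* The matrix $\hat B$ is independent of the outliers in block $21$. Apply Lemma 5.3 with $\hat B$ to each $Y_k$ on that block, and set
$$X_{\rm r}=\Big(X_{21}+\sum_k\tilde Z_k\Big)\hat B+G_2\hat F .$$
Each piece satisfies
$$n_1^{1/4}\|(\tilde Z_k-Z_k)\hat B\|_{\rm row}^2\lesssim\sqrt\nu\,\tau_kN_1(Z_k)\lesssim\sqrt\nu\,\Theta^2 .$$
The remainder satisfies $n_1^{1/8}\|R_{21}\hat B\|_{\rm row}\le\gamma N(R)$. With (10), this gives
$$n_1^{1/8}\|L_{22}-X_{\rm r}\|_{\rm row}\lesssim\nu^{1/4}\Theta .$$

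Likewise, $\hat A$ is independent of the outliers in block $12$. Apply Lemma 5.3 to the transposed pieces on that block, with the matrix $\hat A^*$. This estimates $\hat AL_{12}$ by a matrix $X_{\rm c}$, and with (10) we get
$$\|L_{22}-X_{\rm c}\|_{\rm col}\lesssim\nu^{1/4}\Theta .$$

*Step 4: combining them.* Let $X'$ minimize
$$\max\{n_1^{1/8}\|X'-X_{\rm r}\|_{\rm row},\ \|X'-X_{\rm c}\|_{\rm col}\}.$$
The value at $L_{22}$ is $\lesssim\nu^{1/4}\Theta$. The triangle inequality completes the proof. ∎

For $C$ large enough in (2), the conclusion of Lemma 5.4 becomes $N(L-X')\le\Theta/2$.

### F. Chaining the Rounds

Assign every row, and every column, independently and uniformly to one of $m$ groups. By the scalar and matrix Chernoff inequalities, a given group fails to be good with probability at most $2ne^{-1/(8m\nu)}$. So w.h.p. all groups are good, and we condition on this partition.

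*One epoch.* Let $X$ be independent of $S$, with $\|L-X\|_\infty\le\Delta'$. Then $N(L-X)\le n\Delta'$. Fix a target row group and a target column group. Apply Lemma 5.4 $K$ times. Each time, take $I_0,I_1,J_1$ to be unused groups other than the targets, and continue on $I_2\times J_2$.

The data on the remaining rectangle has not been read, so its outliers are independent of the current estimate. The lemma therefore applies in every round, conditionally on the past. At the end, the entrywise error on the target block is at most $2^{-K}n\Delta'$.

Do this for all $m^2$ target blocks, always starting from $X$. A union bound gives an estimate of all of $L$ with entrywise error at most $2^{-K}n\Delta'$.

*Reusing the data.* Let $\Delta_t=2^{-t}\Delta$, and draw $u_1,\dots,u_b$ independently and uniformly from $[0,1]$. Put $X^{(0)}=0$. Let $X^{(t)}$ be $L$ with every entry rounded to the nearest point of the grid $\Delta_{t-1}(\mathbb Z+u_t)$. These matrices are independent of $S$, and $\|L-X^{(t)}\|_\infty\le\Delta_t$.

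An epoch started at $X^{(t-1)}$ therefore has error at most $2^{-K}n\Delta_{t-1}$ w.h.p. The probability that some entry of $L$ lies this close to a midpoint of the $t$-th grid is at most $2n^32^{-K}$. Outside these events, rounding the output of the epoch to that grid gives exactly $X^{(t)}$.

The algorithm alternates epochs and roundings. By induction it computes $X^{(1)},\dots,X^{(b)}$, and it returns $X^{(b)}$.

There are at most $bn^2(\log(2nb))^{O(1)}$ uses of concentration inequalities. Since $n\ge1/\nu$, this number is at most $bn^3$ for $C$ large. Together with the $b$ rounding events, the failure probability is below $n^{-10}$. The number of convex programs solved is polynomial in $n$ and $b$. This proves Theorem 3.2. ∎

## VI. Proof of Theorem 3.5

### A. The Program

Set
$$\rho=\tfrac15,\quad\delta=\tfrac1{100},\quad\bar r=n_2^{1-\varepsilon},\quad p=\lfloor2/\varepsilon\rfloor,\quad\eta=\sqrt{(4p+24)(\log n_1)/n_1}.$$
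Let $\xi\in\mathbb R^{n_2}$ have independent entries distributed as $\mathrm{Bernoulli}(\rho)-\rho$.

The variables are matrices $X,W\in\mathbb R^{n_1\times n_2}$, symmetric matrices $P,Q$ of orders $n_1,n_2$, and a square matrix $R$ of order $n_1n_2$. Define the operators $\mathcal T(Z)=Z-(I-P)Z(I-Q)$ and $\mathcal W(Z)=W\circ Z$. Impose the following constraints.

1. $P^2=P$, $Q^2=Q$, $PX=X=XQ$, $P_{ii}\le\bar r/n_1$ and $Q_{jj}\le\bar r/n_2$.
2. $W_{ij}^2=W_{ij}$ and $(1-W_{ij})(M_{ij}-X_{ij})=0$.
3. $(\rho+\delta)\mathcal T-\mathcal T\mathcal W\mathcal T=RR^*$.
4. For all $j_1,\dots,j_{2p}\in\{1,\dots,n_2\}$,
$$\Big(\frac1{n_1}\sum_i\prod_{l=1}^{2p}(W_{ij_l}-\rho)-\mathbb E\prod_{l=1}^{2p}\xi_{j_l}\Big)^2\le\eta^2 .$$

Turn each inequality into an equation by adding the square of a new variable.

The program asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $c_0p$, where $c_0$ is a large absolute constant. It must satisfy $\tilde{\mathbb E}1=1$, be nonnegative on squares, and vanish on multiples of the equations, all within this degree. This is a semidefinite feasibility problem of size $n^{O(1/\varepsilon)}$. Its output is $\tilde{\mathbb E}X$.

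Consider the point $(X,P,Q,W)=(L,UU^*,VV^*,\mathbf 1_\Omega)$. It satisfies constraints 1 and 2.

For constraint 3, note that $\|\mathcal T(e_ie_j^*)\|_F^2\le2n_2^{-\varepsilon}$. By the matrix Chernoff inequality on the range of $\mathcal T$, a suitable $R$ exists except with probability $n^2\exp(-cn_2^{\varepsilon})\le n^{-11}$. By Hoeffding's inequality and a union bound, constraint 4 fails with probability at most $2n^{-12}$.

These events depend only on $\Omega$. Outside them, evaluation at this point is feasible for every $S$ that vanishes outside $\Omega$.

### B. Uniqueness

Take two copies of the system, with variables $(X,P,Q,W)$ and $(X',P',Q',W')$. In this subsection and Appendix E, $f\preceq g$ means that $g-f$ is a sum of squares plus multiples of the equations, all of degree $O(p)$. Such relations can be added, and multiplied by any $h\succeq0$. They include the Cauchy–Schwarz inequality and $\|Py\|^2\preceq\|y\|^2$.

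**Lemma 6.1.** *For $H=X'-X$ we have $\|W\circ H\|_F^2\preceq(2\rho+6\delta)\|H\|_F^2$.*

*Proof.* Let $H^\perp=(I-P)H(I-Q)$. Let $h_i$ and $x_i$ be the $i$-th rows of $H^\perp$ and $(I-P)H$, written as column vectors. Put $T=(I-Q)Q'$ and $t_j=T^*e_j$. Constraint 1 gives
$$h_i=Tx_i,\qquad H^\perp=(I-P)P'H(I-Q).$$
Both $T$ and $T^*$ are contractions in the sense of $\preceq$. Moreover,
$$\|t_j\|^2\preceq2\|Q'e_j\|^2+2\|Qe_j\|^2\preceq4\bar r/n_2 .$$
In the same way, $\|P'(I-P)e_i\|^2\preceq4\bar r/n_1$. Hence
$$\|h_i\|^2\preceq(4\bar r/n_1)\|H\|_F^2,\qquad\sum_i\|x_i\|^2\preceq\|H\|_F^2. \tag{11}$$

For $z\in\mathbb R^{n_2}$ define $B(z)=T^*\operatorname{diag}(z)T$ and $f_p(z)=\operatorname{tr}B(z)^{2p}$. Let $z_i$ have entries $W_{ij}-\rho$, whose squares are $\preceq1$. Then
$$\|W\circ H^\perp\|_F^2=\rho\|H^\perp\|_F^2+\sum_ix_i^*B(z_i)x_i .$$

The univariate polynomial $\delta+\delta^{-2p-1}u^{2p+2}-u$ is nonnegative, so it is a sum of squares. Substituting $B(z_i)$ for $u$ gives
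$$x_i^*B(z_i)x_i\preceq\delta\|x_i\|^2+\delta^{-2p-1}\|B(z_i)^{p+1}x_i\|^2 .$$
Since $B(z_i)^{p+1}x_i=B(z_i)^pT^*\operatorname{diag}(z_i)h_i$, its squared length is $\preceq f_p(z_i)\|h_i\|^2$. By (11),
$$\sum_ix_i^*B(z_i)x_i\preceq\Big(\delta+4\bar r\,\delta^{-2p-1}\cdot\frac1{n_1}\sum_if_p(z_i)\Big)\|H\|_F^2. \tag{12}$$

Next we compare the average in (12) with $\mathbb Ef_p(\xi)$. Let $\Gamma=TT^*$, so that $\|\Gamma\|_F^2\preceq\|T\|_F^2\preceq4\bar r$. Expand $f_p(z)$ as a sum over tuples $(j_1,\dots,j_{2p})$. The coefficient of $z_{j_1}\cdots z_{j_{2p}}$ is $aa'$, where
$$a=\Gamma_{j_1j_2}\Gamma_{j_3j_4}\cdots\Gamma_{j_{2p-1}j_{2p}},\qquad a'=\Gamma_{j_2j_3}\Gamma_{j_4j_5}\cdots\Gamma_{j_{2p}j_1}.$$
If $e^2\preceq\eta^2$, then $eaa'\preceq\frac\eta2(a^2+a'^2)$. The sums of $a^2$ and of $a'^2$ over all tuples both equal $\|\Gamma\|_F^{2p}$. Constraint 4 therefore gives
$$\frac1{n_1}\sum_if_p(z_i)\preceq\mathbb Ef_p(\xi)+\eta(4\bar r)^p .$$
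Appendix E proves that
$$\mathbb Ef_p(\xi)\preceq n_2\,(4\pi p\,\bar r/n_2)^p. \tag{13}$$

As $n_2\to\infty$ with $\varepsilon$ fixed,
$$\bar r\,n_2(\bar r/n_2)^p=n_2^{2-(p+1)\varepsilon}\to0,\qquad\eta\,\bar r^{\,p+1}=O_\varepsilon\big(n_2^{-1-\varepsilon}\sqrt{\log n_2}\big)\to0 .$$
The second estimate uses $n_1\ge n_2^{4/\varepsilon}$. For large $n_2$, the right side of (12) is thus $\preceq2\delta\|H\|_F^2$.

Constraint 3 gives $\|W\circ\mathcal TH\|_F^2\preceq(\rho+\delta)\|\mathcal TH\|_F^2$. Finally,
$$\|W\circ H\|_F^2\preceq2\|W\circ\mathcal TH\|_F^2+2\|W\circ H^\perp\|_F^2,$$
and $\|\mathcal TH\|_F^2+\|H^\perp\|_F^2=\|H\|_F^2$. The lemma follows. ∎

By symmetry, Lemma 6.1 also holds with $W'$ in place of $W$. Constraint 2 gives $(1-W_{ij})(1-W'_{ij})H_{ij}=0$. Therefore
$$\|H\|_F^2\preceq\|W\circ H\|_F^2+\|W'\circ H\|_F^2\preceq0.92\,\|H\|_F^2 .$$
Substitute the true point for the primed variables and apply any feasible $\tilde{\mathbb E}$. This gives $\|\tilde{\mathbb E}X-L\|_F^2\le\tilde{\mathbb E}\|X-L\|_F^2\le0$, which proves Theorem 3.5. ∎

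## VII. Conclusions

For i.i.d. symmetric outliers that vanish with constant probability, standard incoherence suffices for polynomial-time robust PCA up to $\mu r\approx\min\{n_{(2)},\sqrt{n_{(1)}}\}$. For polynomially related dimensions, this is the threshold for that class of outliers, up to logarithms and under the bipartite planted clique conjecture. For arbitrary outlier values at random positions, a polynomial aspect ratio suffices to reach $\mu r=n_{(2)}^{1-\varepsilon}$.

We have not determined the smallest aspect ratio needed for arbitrary values. We also do not know whether Theorem 3.2 extends to symmetric outliers whose distribution varies from entry to entry. The logarithmic factors and running times were not optimized, and the algorithms have not been tested numerically.

## Appendix

### A. Proof of Lemma 5.1

Let
$$v=\Theta\min\{\sqrt{n_1},n_2\}^{1/4}/\sqrt{n_1n_2}.$$
By Cauchy–Schwarz, $\|H\|_F^4\le\min\{n_1\|H\|_{\rm row}^4,\ n_2\|H\|_{\rm col}^4\}$, so $\|H\|_F\le v\sqrt{n_1n_2}$. The constant matrix with entries $v$ has $N$-norm at most $\Theta$. Hence the matrix $D$ with entries $|H_{ij}|+v$ satisfies $N(D)\le2\Theta$.

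Put $\tau_k=2^kv$ for $0\le k\le k_0$, where $k_0$ is least with $\tau_{k_0}\ge\Theta$. Then $k_0\le1+\log_2n$ and $\tau_k\le2\Theta$.

Let $\psi=\tanh$. It is odd, with $|\psi|\le1$, $0\le\psi'\le1$, $\psi'(0)=1$ and $|\psi''|\le1$. Let $s$ have the outlier distribution and set $\kappa_k=\mathbb E\psi'(s/\tau_k)\in[\alpha,1]$. Symmetry and Taylor's theorem give
$$\big|\mathbb E\,\tau_k\psi((h+s)/\tau_k)-\kappa_kh\big|\le h^2/(2\tau_k). \tag{14}$$

Let $\hat\kappa_k$ be the larger of $\alpha$ and the average of $\psi'((H+S)_{ij}/\tau_k)$ over $I_0\times J$. The average of $|H_{ij}|$ on this set is at most $\gamma v$. By Hoeffding's inequality, w.h.p.
$$|\hat\kappa_k-\kappa_k|\lesssim v/\tau_k+(n_1n_2)^{-1/2}\lesssim v/\tau_k. \tag{15}$$

On $I\times J$ define, entrywise,
$$F_k=\tau_k\,\psi((H+S)/\tau_k)/\hat\kappa_k,\qquad Y_0=F_0,\qquad Y_k=F_k-F_{k-1}\quad(k\ge1).$$
Then $\|Y_k\|_\infty\le2\tau_k/\alpha$. By (14) and (15), the conditional means satisfy
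$$|\mathbb EF_k-H|\lesssim D\circ D/\tau_k$$
entrywise. It follows that $|Z_k|\lesssim D\circ D/\tau_k$ for $k\ge1$. The same holds for $k=0$, because $|Z_0|\le v/\alpha=v^2/(\alpha\tau_0)$. Thus $N_1(Z_k)\lesssim N(D)^2/\tau_k\lesssim\Theta^2/\tau_k$.

The sum telescopes, so $R=H-\mathbb EF_{k_0}$ and $|R|\lesssim D\circ D/\Theta$. Since $\|D\|_\infty\le\|D\|_{\rm row}\le2n_1^{-1/8}\Theta$, we get $N(R)\lesssim n_1^{-1/8}\Theta\le\nu^{1/4}\Theta$. Also $\|R\|_4\le\|R\|_F\lesssim\|D\|_{\rm row}^2/\Theta\lesssim\Theta$. ∎

### B. Proof of Lemma 5.2

Put $\epsilon=\sqrt{\tau\beta}$ and $q=2\lceil\log_2n\rceil$. We run a descent method on $\|Z-\hat Z\|_4^4$, estimating its gradient from fresh entries at each step.

*Splitting the entries.* Give each entry an independent uniform label in $\{1,\dots,q\}$. Let $Y^{(s)}$ equal $qY$ on the entries with label $s$ and zero elsewhere. Define $Z^{(s)}$ from $Z$ in the same way.

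The matrix $D=Z^{(s)}-Z$ has independent centered entries with $|D|\le q|Z|$. For $j\ne l$, Hoeffding's inequality gives $(D^*D)_{jl}^2\lesssim\sum_iZ_{ij}^2Z_{il}^2$ w.h.p. Summing and adding the diagonal terms,
$$\|Z^{(s)}-Z\|_4^4\lesssim\|Z\|_{\rm row}^4+\|Z\|_{\rm col}^4\le\tau^2\big([Z]_{\rm row}^2+[Z]_{\rm col}^2\big)\le2\epsilon^4. \tag{16}$$
Condition on labels for which (16) holds for all $s$. The matrices $Y^{(s)}$ are then independent, with independent entries and means $Z^{(s)}$.

*The invariant.* Let $\mathcal Z=\{A:N_1(A)\le\beta,\ \|A\|_\infty\le\tau\}$, a convex set containing $Z$. We maintain $\hat Z\in\mathcal Z$ and a number $\theta$ such that $E=Z-\hat Z$ satisfies $\|E\|_4\le\theta$.

Start with $\hat Z=0$ and $\theta^4=n\epsilon^4$. This is valid because $\|Z\|_4^4\le\tau^2\|Z\|_1^2\le n\tau^2[Z]_{\rm col}^2$.

Suppose that $\theta\ge\epsilon$. Take two unused labels, with matrices $Y',Y''$ and means $Z',Z''$.

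*Estimating the Gram matrix.* Put $E'=Z'-\hat Z$ and $\Sigma'=E'^*E'$. Each off-diagonal entry of $(Y'-\hat Z)^*(Y'-\hat Z)$ is a sum of at most $n_1$ independent terms bounded by $(q+1)^2\tau^2$. Its mean is the corresponding entry of $\Sigma'$. So w.h.p. all the deviations are at most a known number $\lambda\lesssim\tau^2\sqrt{n_1}$.

Let $\hat\Sigma$ be obtained by soft-thresholding these entries at $\lambda$ and setting the diagonal to zero. For $j\ne l$ we have $|\hat\Sigma_{jl}-\Sigma'_{jl}|\le\min\{2\lambda,|\Sigma'_{jl}|\}$. Since $\|\Sigma'\|_1\le[E']_{\rm row}^2$,
$$\|\hat\Sigma-\Sigma'\|_F^2\le2\lambda[E']_{\rm row}^2+\|E'\|_\infty^2[E']_{\rm col}^2\lesssim\tau^2\beta^2=\epsilon^4 .$$
Here we used $\|E'\|_\infty\le(q+1)\tau$ and $N_1(E')\le(q+1)\beta$. The weight $n_1^{1/4}$ in $N_1$ cancels the factor $\sqrt{n_1}$ in $\lambda$, and this is the source of $\sqrt{n_1}$ in (3).

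By (16), $\|E'-E\|_4\lesssim\epsilon$. Therefore
$$\|\hat\Sigma-E^*E\|_F\lesssim\epsilon\theta,\qquad\|\hat\Sigma\|_F\lesssim\theta^2. \tag{17}$$

*Estimating the gradient.* Let $\Gamma=(Y''-\hat Z)\hat\Sigma$. Then
$$\Gamma-EE^*E=E(\hat\Sigma-E^*E)+(Z''-Z)\hat\Sigma+(Y''-Z'')\hat\Sigma .$$
Let $\mathcal D=\{D:\hat Z+D\in\mathcal Z,\ \|D\|_4\le\theta\}$, a convex set containing $E$. By (16), (17) and Hölder's inequality, the first two terms have inner product $\lesssim\epsilon\theta^3$, in absolute value, with every $D\in\mathcal D$.

For the third term, $Y''$ is independent of $\hat\Sigma$. So w.h.p. every entry in column $j$ of $(Y''-Z'')\hat\Sigma$ is $\lesssim\tau\|\hat\Sigma_{:j}\|$ in absolute value. Its inner product with any $D\in\mathcal D$ is therefore
$$\lesssim\tau\sum_j\|\hat\Sigma_{:j}\|\,\|D_{:j}\|_1\le\tau\|\hat\Sigma\|_F[D]_{\rm col}\lesssim\epsilon^2\theta^2 .$$
Thus, for a known number $\Lambda$ with $1\le\Lambda\lesssim1$,
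$$\sup_{D\in\mathcal D}|\langle\Gamma-EE^*E,D\rangle|\le\Lambda\epsilon\theta^3 .$$

*The update.* If $\theta<40\Lambda\epsilon$, stop. Otherwise let $D$ maximize $\langle\Gamma,D\rangle$ over $\mathcal D$. Comparing with $E\in\mathcal D$ gives
$$\langle EE^*E,D\rangle\ge\|E\|_4^4-\theta^4/20 .$$
Replace $\hat Z$ by $\hat Z+D/4$, which lies in $\mathcal Z$. Expanding the trace and using Hölder's inequality,
$$\|E-D/4\|_4^4\le\|E\|_4^4-\langle EE^*E,D\rangle+\Big(\frac6{16}+\frac4{64}+\frac1{256}\Big)\theta^4\le\frac{\theta^4}2 .$$
So we may halve $\theta^4$ and continue. The procedure stops within $\lceil\log_2n\rceil$ steps, so the $q$ labels suffice. At that point $\|Z-\hat Z\|_4\le40\Lambda\epsilon$. ∎

### C. Proof of Lemma 5.3

Every column of $BB^*$ has length at most $\gamma^2\sqrt\nu$. By Hoeffding's inequality, w.h.p. $\|(Y-Z)BB^*\|_\infty\le\lambda$ for a known $\lambda\lesssim\tau\sqrt\nu$.

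For each row $y$ of $Y$, let $\tilde z$ minimize $\|\tilde z\|_1$ subject to $\|(y-\tilde z)BB^*\|_\infty\le\lambda$. The corresponding row $z$ of $Z$ is feasible. Hence
$$\|(\tilde z-z)B\|^2\le\|(\tilde z-z)BB^*\|_\infty\,\|\tilde z-z\|_1\le4\lambda\|z\|_1 .$$
Square this and sum over the rows. ∎

### D. Proof of Theorem 3.4

Let $\pi_0(z)=2^{-|z|}/3$ and $\pi_1(z)=\pi_0(z-1)$. Since $\pi_1\le2\pi_0$, the function $\pi'=2\pi_0-\pi_1$ is a probability distribution.

*(a)* Given a bipartite graph, draw $M_{ij}$ independently, from $\pi_1$ if $ij$ is an edge and from $\pi'$ otherwise. Suppose that $I\times J$ was planted. Then the entries on $I\times J$ have law $\pi_1$, and the others have law $(\pi_1+\pi')/2=\pi_0$. Thus $M$ has exactly the law of $\mathbf 1_I\mathbf 1_J^*+S$.

Run the recovery algorithm, and accept if its output is the indicator of a complete $k_1\times k_2$ subgraph of the input. In the planted case this test accepts with probability $1-o(1)$. In the unplanted case, such a subgraph exists with probability at most
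$$n^{k_1+k_2}2^{-k_1k_2}\le2^{-k_1k_2/3}=o(1).$$
This contradicts the conjecture.

*(b)* Choose $I$ uniformly among all sets of rows. Deciding whether $i\in I$ is a test between $\pi_0^{\otimes|J|}$ and $\pi_1^{\otimes|J|}$. Since $\pi_0\ge\pi_1/2$, its Bayes error is at least $2^{-|J|-1}\ge1/(2\sqrt{n_1})$.

The rows are independent, so any algorithm finds $I$ with probability at most $\exp(-\sqrt{n_1}/2)$. Since $|I|\ge n_1/3$ with probability $1-o(1)$, the claim follows. ∎

### E. Proof of (13)

We follow the integration-by-parts proof of the matrix Khintchine inequality (see [22]) and check that each step is a sum-of-squares relation.

Write $B=B(z)$ and $A_j=t_jt_j^*$. For $1\le k\le p$, let $f_k(z)=\operatorname{tr}B^{2k}$, and put $f_0=n_2$. Then
$$\partial_j^2f_k=2k\,\langle A_j,\ \varphi(\mathcal L,\mathcal R)A_j\rangle,\qquad \varphi(s,t)=\sum_{l=0}^{2k-2}s^lt^{2k-2-l},$$
where $\mathcal L$ and $\mathcal R$ are left and right multiplication by $B$. These two operators commute and are self-adjoint.

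For real $s,t$ we have $0\le\varphi(s,t)\le\frac{2k-1}2(s^{2k-2}+t^{2k-2})$. Every nonnegative binary form is a sum of squares. Therefore
$$0\preceq\partial_j^2f_k\preceq2k(2k-1)\|t_j\|^2\|B^{k-1}t_j\|^2 .$$
Sum over $j$, using $\|t_j\|^2\preceq4\bar r/n_2$ and the fact that $T$ is a contraction. This gives
$$\sum_j\partial_j^2f_k\preceq8k(2k-1)(\bar r/n_2)f_{k-1}.$$
These certificates depend polynomially on $z$, so they can be integrated against any nonnegative measure with finite moments.

Let $g$ be a standard Gaussian vector. Homogeneity and Gaussian integration by parts give $2k\,\mathbb Ef_k(g)=\mathbb E\sum_j\partial_j^2f_k(g)$. By induction on $k$,
$$\mathbb Ef_p(g)\preceq n_2(8p\,\bar r/n_2)^p .$$

It remains to pass from $g$ to $\xi$. A centered variable in $[-1,1]$ is dominated in the convex order by a uniform random sign. By Jensen's inequality, that sign is in turn dominated by $\sqrt{\pi/2}\,g_j$. Hence, for every polynomial $\phi$,
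$$\mathbb E\phi(\sqrt{\pi/2}\,g_j)-\mathbb E\phi(\xi_j)=\int\phi''(u)\,w(u)\,du,$$
where $w(u)=\mathbb E(\sqrt{\pi/2}\,g_j-u)_+-\mathbb E(\xi_j-u)_+\ge0$.

Replace the coordinates one at a time and use $\partial_j^2f_p\succeq0$. This yields $\mathbb Ef_p(\xi)\preceq(\pi/2)^p\,\mathbb Ef_p(g)$, which proves (13). ∎
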